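# Testing the simplifying assumption against monotone alternatives with associated conditioning variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant conditional correlation (CCC) test of Kurz and Spanhel checks the simplifying assumption at an edge of a vine copula by searching over partitions of the conditioning variables. We determine how much any search can gain against conditional correlations that increase in these variables and vary by at least $\varepsilon\le1/8$ on average. To every associated conditioning vector we assign an effective dimension $\kappa$. In the worst case, every test needs at least of order $\kappa/(\varepsilon^2\log^2(e\kappa))$ observations. If the margins and lower trees are known, one score chosen before seeing the data needs only of order $\kappa/\varepsilon^2$. Both bounds are attained. For Gaussian copulas with nonnegative correlations, a quadratic program gives $\kappa$ up to a factor of 1.18, and a partition into two sets achieves the upper bound. In one such example, the CCC test with its default settings has asymptotically trivial power for $\kappa\le n=o(\kappa^4)$.

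## 1. Introduction

Vine copulas build a multivariate distribution from bivariate conditional copulas [1, 4]. Most applications impose the simplifying assumption, under which these copulas do not depend on the values of the conditioning variables; see [18] for a recent discussion. Tests for a single conditional copula are studied in [8, 11].

For high-dimensional vines, Kurz and Spanhel [15] proposed the CCC test, which compares correlations across the sets of a partition. A base partition splits the sample by the mean of the conditioning variables, and a penalized decision tree searches for a better one. In their simulations, the power changes little as the dimension grows. This raises two questions. How many observations does the best possible test need? And how much can a data-driven search gain over a choice made in advance?

We answer both questions for conditional correlations that increase in the conditioning variables. We assume that these variables are associated, a standard form of positive dependence, and that the lower trees are simplified. No smoothness or sparsity is imposed. Let $n^*$ be the sample size needed to detect every such alternative of size at least $\varepsilon\le 1/8$ when the margins and lower trees are known. Our main result is

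$$
c\,\frac{\kappa}{\varepsilon^2\log^2(e\kappa)}\;\le\; n^*\;\le\; C\,\frac{\kappa}{\varepsilon^2},
$$

where the effective dimension $\kappa$ depends only on the copula of the conditioning variables. The lower bound also covers tests that use estimated pseudo-observations. The upper bound uses one score that is fixed in advance. Thus, in the worst case, no search saves more than a factor of order $\log^2(e\kappa)$. This saving is achieved for independent conditioning variables, while for some Gaussian copulas only a constant factor can be saved.

The closest earlier results concern uniform reference measures. Rubinfeld and Servedio [22] showed that testing whether a monotone distribution on $\{0,1\}^k$ is uniform takes $k$ observations up to logarithmic factors. The continuous cube is treated in [3], and unknown directions of monotonicity in [16]. Correlations of monotone functions with threshold functions are studied in [5, 7, 20], and Gaussian testing over convex cones with Euclidean separation in [24]. To our knowledge, no earlier result gives the sample size, even up to logarithms, for each associated distribution.

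Several of our tools are borrowed. The score is a maximin contrast in the spirit of Abelson and Tukey [2]. The alternatives in the lower bound are random unions of intersections, as in Talagrand [23] and Blum, Burch and Langford [5]. The new step is to build and analyze them without independent coordinates. We obtain their building blocks from the convex dual of the maximin problem and use association to show that these blocks separate almost all points.

Section 2 introduces the testing problem and the effective dimension. Section 3 contains the bounds on the sample size, and Section 4 their consequences for the CCC test. Section 5 concludes. The proofs are collected in the Appendix.

We use the following conventions. All sets and functions are Borel measurable. "Increasing" means nondecreasing in each coordinate, and an *upper set* is a set with an increasing indicator. For functions $f,g$ of the conditioning vector $Z$, we abbreviate $\operatorname{Cov}(f(Z),g(Z))$ by $\operatorname{Cov}(f,g)$, and similarly for variances. The letters $c,C$ denote positive universal constants that may change from line to line. The standard normal cdf and density are $\Phi$ and $\varphi$.

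## 2. Monotone alternatives and the effective dimension

Consider the last edge of a vine copula in dimension $k+2$. Any other edge is the last edge of a sub-vine. Let $Z$ be the conditioning vector and $Q$ its distribution, an absolutely continuous copula on $(0,1)^k$. Let $A,B$ be the partial probability integral transforms of the two conditioned variables [15].

We assume that the lower trees satisfy the simplifying assumption. Then $A$ and $B$ are the conditional probability integral transforms, so each is uniform given $Z$. The whole vine is simplified if and only if

$$H_0:\ (A,B)\perp Z$$

holds [15, Theorem 1]. With $Y:=12(A-\tfrac12)(B-\tfrac12)\in[-3,3]$, the conditional correlation is

$$r(z):=\operatorname{Corr}(A,B\mid Z=z)=\mathbb E[Y\mid Z=z].$$

**Definition 1 (Alternatives and sample size).** Let $\Delta(f):=\mathbb E|f(Z)-f(Z')|$, where $Z'$ is an independent copy of $Z$.

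1. $\mathcal A(Q,\varepsilon)$ is the set of laws of $(A,B,Z)$ such that $Z\sim Q$, both $A$ and $B$ are uniform given $Z$, $r$ has an increasing version, and $\Delta(r)\ge\varepsilon$.
2. $n^*(Q,\varepsilon)$ is the smallest $n$ for which some test based on $n$ independent copies of $(A,B,Z)$ has level $0.05$ under $H_0$ and power at least $0.95$ throughout $\mathcal A(Q,\varepsilon)$. The test may depend on $Q$.

This is the setting with known observations of [15, Section 3.1]. Once the true margins and lower trees are fixed, the raw data are a function of $(A,B,Z)$. Lower bounds on $n^*$ therefore apply to all tests that estimate these quantities. They also apply to every larger class of alternatives.

The quantity $\Delta(r)$ measures what a partition can reveal. If two complementary sets have probabilities $q_1,q_2$ and correlations $r_1,r_2$, the largest possible value of $q_1q_2(r_1-r_2)$ is $\frac12\mathbb E|r(Z)-\mathbb Er(Z)|$. This lies between $\Delta(r)/4$ and $\Delta(r)/2$. Hence, if the best partition were known, of order $\varepsilon^{-2}$ observations would suffice.

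**Definition 2 (Effective dimension).** A score $h\in L^2(Q)$ is *admissible* if

$$\operatorname{Cov}(h,1_\Lambda)\ge\tfrac12\,Q(\Lambda)Q(\Lambda^c)\qquad\text{for every upper set }\Lambda .$$

The effective dimension of $Q$ is $\kappa=\kappa(Q):=\inf\{12\operatorname{Var}(h): h\text{ admissible}\}$, with $\inf\emptyset=\infty$.

In words, the mean of an admissible score on any nontrivial upper set exceeds its mean on the complement by at least $1/2$. For bounded $f$ and $q_t:=Q(f>t)$, Fubini's theorem gives

$$\Delta(f)=2\int q_t(1-q_t)\,dt,\qquad \operatorname{Cov}(h,f)=\int\operatorname{Cov}(h,1_{\{f>t\}})\,dt. \tag{2.1}$$

Consequently, an admissible score satisfies

$$\operatorname{Cov}(h,f)\ge\Delta(f)/4\qquad\text{for every bounded increasing } f. \tag{2.2}$$

The copula $Q$ is *associated* if $\operatorname{Cov}(f,g)\ge0$ for all bounded increasing $f,g$ [10]. It is *conditionally increasing in sequence* (CIS) if each $Z_j$ is stochastically increasing in $(Z_1,\dots,Z_{j-1})$. Increasing functions of independent variables are associated [10], which covers CIS copulas and Clayton copulas with positive parameter. Gaussian copulas with nonnegative correlations are associated as well [21].

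For a correlation matrix $M$, set

$$v(M):=\min\Big\{\omega^TM\omega:\ \omega_j\ge0,\ \textstyle\sum_j\omega_j=1\Big\}.$$

**Proposition 1 (Values of the effective dimension).**

1. *If $R$ is the correlation matrix of $Z$, that is, the matrix of Spearman's rhos, then $\kappa\ge1/v(R)\ge1$.*
2. *If $Q$ is CIS, then $\kappa\le k$. For the product copula, $\kappa=k$ and $z_1+\dots+z_k$ is an optimal score.*
3. *If $Q$ is Gaussian with a nonsingular correlation matrix $\Sigma$ whose entries are nonnegative, then*
$$\frac1{v(\Sigma)}\le\kappa\le\frac{3\pi}{8}\cdot\frac1{v(\Sigma)}.$$
4. *If $Q$ is the Clayton copula with parameter $\theta>0$, then $\kappa\le C_\theta$, where $C_\theta$ does not depend on $k$.*

For example, constant correlation $\rho>0$ gives $1/v(\Sigma)=k/(1+(k-1)\rho)\le1/\rho$. In contrast, the correlations $\rho^{|i-j|}$ give $1/v(\Sigma)=1+(k-1)(1-\rho)/(1+\rho)$, which grows linearly in $k$.

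The study of dimension in [15, Section 5.3] uses a Clayton conditioning vector with a fixed parameter. Its alternative is not monotone, so our upper bounds do not cover it. Part 4 does show that the effective dimension of that design stays bounded however many variables are added.

## 3. The sample size for testing $H_0:(A,B)\perp Z$

### 3.1. An a priori score and a lower bound for all tests

For a nonconstant score $h$, define

$$\xi_n(h):=\frac{1}{3\sqrt{n\operatorname{Var}(h)}}\sum_{i=1}^nY_i\,\big(h(Z^i)-\mathbb Eh(Z)\big), \tag{3.1}$$

where $(Y_i,Z^i)$ is the $i$-th observation. The variance of $\xi_n(h)$ is at most one, and its mean is zero under $H_0$. If $h$ is an indicator, the statistic contrasts the correlations in two sets, as the CCC test does.

**Theorem 1 (The effective dimension determines the sample size).** *Let $Q$ be associated and $0<\varepsilon\le1/8$. Then*

$$c\,\frac{\kappa}{\varepsilon^2\log^2(e\kappa)}\;\le\;n^*(Q,\varepsilon)\;\le\;C\,\frac{\kappa}{\varepsilon^2},$$

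*where both bounds are read as infinite if $\kappa=\infty$. If $\kappa<\infty$, the upper bound is achieved by rejecting when $\xi_n(h)\ge\sqrt{19}$, for a score $h$ that depends only on $Q$.*

In the alternatives used for the lower bound, the conditional copula is a Farlie–Gumbel–Morgenstern (FGM) copula whose parameter takes two values. The difficulty lies entirely in the unknown set on which the parameter is larger.

The upper bound does not require association. The lower bound does, as the next example shows.

**Example 1.** Let $Q$ be uniform on the union of the squares $(0,\frac12)\times(\frac12,1)$ and $(\frac12,1)\times(0,\frac12)$. The upper sets $\{z_1>\frac12\}$ and $\{z_2>\frac12\}$ are complementary up to a null set, so $\kappa=\infty$.

Let $r_l$ and $\Delta_l$ be the mean and the mean absolute difference of an increasing $r$ on square $l$. The triangle inequality gives $\Delta(r)\le|r_1-r_2|+\Delta_1+\Delta_2$. Proposition 1(2) and (2.2), applied within each square, give $\operatorname{Cov}(r,z_1+z_2)\ge(\Delta_1+\Delta_2)/16$. Two-sided tests with the two scores $1_{\{z_1>1/2\}}$ and $z_1+z_2$ therefore yield $n^*\le C/\varepsilon^2$.

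### 3.2. The gain from a data-driven search

Neither bound in Theorem 1 can be improved as a function of $\kappa$.

**Theorem 2 (Both bounds are attained).** *Let $0<\varepsilon\le1/8$.*

1. *If $Q$ is CIS, then $n^*(Q,\varepsilon)\le Ck/(\varepsilon^2\log^2(ek))$. In particular, for the product copula, $n^*$ is of exact order $\kappa/(\varepsilon^2\log^2(e\kappa))$.*
2. *Let $Q$ be Gaussian with constant correlation $\rho\in(0,1)$ and $k\ge e^{1/\rho}$. Then $\kappa$ is of exact order $1/\rho$, and $n^*$ is of exact order $\kappa/\varepsilon^2$.*

Thus, independent conditioning variables are the hardest CIS case, up to a constant. The test in part 1 examines one sum and all single variables, as does the decision tree of [15]. However, it applies them to the logits of the Rosenblatt transform of $Z$. The choice between a sum and a single variable is known from O'Donnell and Wimmer [20]. The logit enters because its covariance with an upper set is exactly the entropy influence of Keller [14].

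## 4. Consequences for the CCC test

Let $T_n(\Gamma)$ be the CCC statistic with known observations [15, Section 3.1]. It is the Wald statistic for equality of the correlations of $(A,B)$ across the sets of a partition $\Gamma$. The full test uses

$$\Theta_n=\max\{T_n(\Gamma_0),\,T_n(\Gamma_{\max})-n\lambda_n\}$$

with a $\chi^2(1)$ critical value. By default, $\Gamma_0$ splits the mean $\bar Z$ of the conditioning variables at its sample median, and $\lambda_n=n^{-1/2}$. The partition $\Gamma_{\max}$ is chosen by a tree of depth two, which splits at empirical quartiles of single variables or of $\bar Z$.

### 4.1. A nearly optimal a priori partition

For Gaussian conditioning variables, a partition into two sets achieves the upper bound of Theorem 1.

**Proposition 2.** *Let $Q$ be as in Proposition 1(3), and let $\omega$ attain $v(\Sigma)$. Let $\Gamma_\omega$ consist of $\Lambda_1=\{z:\sum_j\omega_j\Phi^{-1}(z_j)>0\}$ and its complement $\Lambda_2$. For every law in $\mathcal A(Q,\varepsilon)$, the correlations in the two sets satisfy*

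$$r_1-r_2\ \ge\ \tfrac38\,\varepsilon\sqrt{v(\Sigma)}\ \ge\ \tfrac38\,\varepsilon/\sqrt\kappa .$$

*Consequently, $T_n(\Gamma_\omega)\to\infty$ in probability along any sequence of such alternatives with $n\varepsilon^2/\kappa\to\infty$, however fast $k$ grows.*

Since $\Theta_n\ge T_n(\Gamma_0)$, the full test inherits this guarantee if $\Gamma_\omega$ is its base partition.

### 4.2. An example for the default settings

The unweighted mean can be dominated by a large group of dependent variables. The tree need not make up for this.

**Example 2.** Let $m\ge2$ and $k\ge2m$. Let $Q$ be the Gaussian copula in which the last $k-m$ variables have pairwise correlation $1/2$ and all other correlations vanish. Then $m\le1/v(\Sigma)\le m+2$, so $\kappa$ is of order $m$.

The upper set $F=\{z:\max_{j\le m}z_j>2^{-1/m}\}$ has probability $1/2$. Sets of this kind are known to have small covariance with the coordinates [12, Section 4]. Let the conditional copula be FGM with parameter $3\varepsilon$ on $F$ and $-3\varepsilon$ on $F^c$, where $\varepsilon\le1/8$. Then $r=\pm\varepsilon$, and the law belongs to $\mathcal A(Q,\varepsilon)$.

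**Proposition 3.** *Consider Example 2 with known observations, the default base partition and a penalty $\lambda_n\to0$. Let $m,k,\varepsilon$ depend on $n$ in such a way that*

$$\frac{n\varepsilon^2}{k^2}\to0\qquad\text{and}\qquad\frac{\varepsilon^2}{m^2}+\frac{\log(kn)}{n}=o(\lambda_n).$$

*Then $\Theta_n\overset{d}{\to}\chi^2(1)$, so the power converges to the nominal level.*

For $\lambda_n=n^{-1/2}$, $\varepsilon=1/8$ and $k=m^2$, the conditions hold whenever $m\le n=o(m^4)$. Hence the default test has asymptotically trivial power for $\kappa\le n=o(\kappa^4)$. With the base partition $\Gamma_\omega$, its power tends to one as soon as $n/\kappa\to\infty$.

## 5. Conclusion

For increasing conditional correlations and associated conditioning variables, the worst-case cost of testing an edge with known observations is governed by $\kappa$, up to a factor $\log^2(e\kappa)$. That factor is the most a data-driven search can gain over the best a priori score. For the CCC test, the weights in the base partition can matter much more: in Example 2, changing them reduces the sample size from at least order $\kappa^4$ to order $\kappa$.

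The lower bounds remain valid with estimated margins and pair-copulas. We have not proved upper bounds for that case, and we have not optimized the universal constants.

## Appendix

### A.1. Proof of Proposition 1

We use the Efron–Stein inequality [9]: the variance of a function of independent variables is at most the sum over $j$ of its expected conditional variances given all variables except the $j$-th. We also need two lemmas. Put $\lambda_0:=4\varphi(0)=\sqrt{8/\pi}$.

**Lemma 1.** *Let $X$ be a centered Gaussian vector whose coordinates have variance at most one. Let $\Lambda\subset\mathbb R^k$ be an upper set, and put $p_a:=\mathbb P(X+a\mathbf 1\in\Lambda)$. For $a\ge0$,*

$$p_0(1-p_a)\le e^{-\lambda_0a}\,p_a(1-p_0).$$

*Proof.* We may assume $0<p_0\le p_a<1$. Write $X=MG$, where $G$ is standard normal and the rows of $M$ have norm at most one. The set $\{x:Mx+a\mathbf 1\in\Lambda\}$ contains the Euclidean $a$-neighborhood of $\{x:Mx\in\Lambda\}$. The Gaussian isoperimetric inequality [6] thus gives $\Phi^{-1}(p_a)\ge\Phi^{-1}(p_0)+a$.

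Comparing the Gaussian measure of a centered square with that of its inscribed disc gives $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$. Hence $\log(\Phi/(1-\Phi))$ has derivative at least $\lambda_0$, and the claim follows. ∎

**Lemma 2.** *Let $S$ be a continuous random variable and $p(s):=\mathbb P(Z\in\Lambda\mid S=s)$. Suppose that, for some $\lambda>0$ and all $s'<s$,*

$$p(s')(1-p(s))\le e^{-\lambda(s-s')}p(s)(1-p(s')).$$

*Let $S_+,S_-$ be independent, with the laws of $S$ given that it is above or below its median. Then*

$$\mathbb Ep(S_+)-\mathbb Ep(S_-)\ \ge\ Q(\Lambda)Q(\Lambda^c)\;\mathbb E\big[1-e^{-\lambda(S_+-S_-)}\big].$$

*Proof.* The hypothesis implies that $p$ is increasing and that

$$p(S_+)-p(S_-)\ge \big[p(S_+)(1-p(S_-))\big]\big[1-e^{-\lambda(S_+-S_-)}\big].$$

Both brackets increase in the independent variables $S_+$ and $-S_-$, so they are nonnegatively correlated. The first bracket has mean at least $Q(\Lambda)Q(\Lambda^c)$, because $\mathbb Ep(S_-)\le Q(\Lambda)\le\mathbb Ep(S_+)$. ∎

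*Part 1.* Each coordinate function has $\Delta=1/3$. By (2.2), an admissible $h$ satisfies $\operatorname{Cov}(h,\omega^Tz)\ge1/12$ for every probability vector $\omega$. The Cauchy–Schwarz inequality gives $12\operatorname{Var}(h)\,\omega^TR\omega\ge1$.

*Part 2.* Let $W_j:=F_{j|1:j-1}(Z_j\mid Z_1,\dots,Z_{j-1})$ be the Rosenblatt transform. The $W_j$ are independent and uniform. Moreover, $Z=\Psi(W)$ almost surely, where $\Psi$ is composed of conditional quantile functions and is increasing by the CIS property.

An upper set $\Lambda$ thus corresponds to the upper set $\Psi^{-1}(\Lambda)$. On a line parallel to the $j$-th axis, this set is an upper interval of some length $p$. Its indicator has conditional variance $p(1-p)$ and conditional covariance $p(1-p)/2$ with $W_j$. By the Efron–Stein inequality, $\sum_jW_j$ is admissible. Its variance is $k/12$, so $\kappa\le k$. For the product copula, part 1 gives equality.

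*Part 3.* Write $v=v(\Sigma)$. Since $R_{ij}=\frac6\pi\arcsin(\Sigma_{ij}/2)\le\Sigma_{ij}$, the lower bound follows from part 1.

For the upper bound, let $X_j=\Phi^{-1}(Z_j)$ and regard upper sets as subsets of $\mathbb R^k$. If $\omega$ attains $v$, first-order optimality gives

$$(\Sigma\omega)_j\ge v\qquad\text{for all }j. \tag{A.1}$$

Differentiating the Gaussian density, and then using (A.1) and Lemma 1, we obtain

$$\operatorname{Cov}(\omega^TX,1_\Lambda(X))=\frac{d}{da}\mathbb P(X+a\Sigma\omega\in\Lambda)\Big|_{a=0}\ge\lambda_0v\,Q(\Lambda)Q(\Lambda^c).$$

Hence $\omega^TX/(2\lambda_0v)$ is admissible, and $\kappa\le3/(\lambda_0^2v)=3\pi/(8v)$.

*Part 4.* By [17], we may write $Z_j=(1+E_je^{-S})^{-1/\theta}$. Here the $E_j$ are standard exponential, $e^S$ is gamma with shape $1/\theta$, and all are independent. For an upper set $\Lambda$, differentiating the exponential densities gives

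$$p'(s)=\sum_j\mathbb E[(1-E_j)1_\Lambda(Z)\mid S=s].$$

Given all other variables, $\{Z\in\Lambda\}$ has the form $\{E_j<x\}$ up to a null set, and

$$\mathbb E[(1-E_j)1_{\{E_j<x\}}]=xe^{-x}\ge e^{-x}(1-e^{-x}).$$

The Efron–Stein inequality yields $p'\ge p(1-p)$, so Lemma 2 applies with $\lambda=1$. The constant $c_\theta:=\mathbb E[1-e^{-(S_+-S_-)}]>0$ does not depend on $k$. The score $h(Z)=2c_\theta^{-1}\,\mathbb P(S>\operatorname{med}S\mid Z)$ has covariance $(\mathbb Ep(S_+)-\mathbb Ep(S_-))/(2c_\theta)$ with $1_\Lambda$, so it is admissible. Its variance is at most $c_\theta^{-2}$. ∎

### A.2. Proof of Theorem 1

**Upper bound.** Choose an admissible $h$ with $12\operatorname{Var}(h)\le2\kappa$. By (2.2), every law in $\mathcal A(Q,\varepsilon)$ satisfies

$$\mathbb E\xi_n(h)=\frac{\sqrt n\operatorname{Cov}(h,r)}{3\sqrt{\operatorname{Var}(h)}}\ge\varepsilon\sqrt{\frac{n}{24\kappa}}.$$

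By Cantelli's inequality, a deviation of $\sqrt{19}$ from the mean in a given direction has probability at most $0.05$. The test therefore has level $0.05$, and it has power $0.95$ once the mean is at least $2\sqrt{19}$.

**Lower bound.** We use four lemmas. All random sets below take finitely many values. The symbols $Q$, $\operatorname{Cov}$ and $\operatorname{Var}$ integrate over $z$ with the sets held fixed. Throughout, $Q$ is associated and $K_0$ is a sufficiently large universal constant.

The first lemma is the standard second-moment method [13], applied to FGM copulas.

**Lemma 3.** *Let $F$ be a random upper set with $Q(F)\in[\frac12,\frac34]$, and let $F'$ be an independent copy. If $\mathbb E\exp(t\operatorname{Cov}(1_F,1_{F'}))\le4$, then $n^*(Q,\varepsilon)>t/(8\varepsilon^2)$ for all $\varepsilon\le1/8$.*

*Proof.* Under $P_0$, let $A,B,Z$ be independent. Let $P_F$ have the $P_0$-density

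$$1+8\varepsilon\,(1_F(z)-Q(F))(1-2a)(1-2b).$$

Then $r=\frac83\varepsilon(1_F-Q(F))$ is increasing and $\Delta(r)=\frac{16}3\varepsilon\,Q(F)Q(F^c)\ge\varepsilon$. So $P_F\in\mathcal A(Q,\varepsilon)$.

For $n\le t/(8\varepsilon^2)$, the likelihood ratio of the mixture $\mathbb EP_F^{\otimes n}$ has second moment

$$\mathbb E\Big(1+\tfrac{64}{9}\varepsilon^2\operatorname{Cov}(1_F,1_{F'})\Big)^n\le\mathbb E\exp\big(t\operatorname{Cov}(1_F,1_{F'})\big)\le4$$

under $P_0^{\otimes n}$. The total variation distance is therefore at most $\sqrt3/2<0.95-0.05$. ∎

Next, duality gives a nontrivial random upper set that contains most points with nearly the same probability.

**Lemma 4.** *Let $K_0\le K<\kappa$. There are a random upper set $H$ and a number $p_0\in[\frac13,\frac23]$ such that $p(z):=\mathbb P(z\in H)$ satisfies*

$$\int(p-p_0)^2\,dQ\le\frac{12}K,\qquad\mathbb E[Q(H)Q(H^c)]\ge\frac1{200}. \tag{A.2}$$

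*Proof.* For an upper set $\Lambda$ with $q=Q(\Lambda)\in(0,1)$, put $\phi_\Lambda=(1_\Lambda-q)/(q(1-q))$. Let $g$ be the element of least norm in the closed convex hull of these functions in $L^2(Q)$. Then $\langle g,\phi_\Lambda\rangle\ge\|g\|^2$ for all $\Lambda$. If $g\ne0$, the score $g/(2\|g\|^2)$ is admissible, so $\kappa\le3/\|g\|^2$. In either case, $\|g\|^2<3/K$. Hence some finite convex combination $\sum_i\alpha_i\phi_{\Lambda_i}$ has variance at most $3/K$.

Write $q_i=Q(\Lambda_i)$ and $I=\{i:q_i\le\frac12\}$. Suppose first that $\sum_{i\in I}\alpha_i\ge\frac12$. The sums over $I$ and over its complement are both increasing, so they are nonnegatively correlated. The sum over $I$ therefore also has variance at most $3/K$.

Put $s=\sum_{i\in I}\alpha_i/(1-q_i)\ge\frac12$ and $\gamma_i=\alpha_i/(s\,q_i(1-q_i))$. Define

$$a(z)=\sum_{i\in I}\gamma_i1_{\Lambda_i}(z),\qquad b(z,z')=\sum_{i\in I}\gamma_i1_{\Lambda_i}(z)1_{\Lambda_i}(z').$$

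Then $\mathbb Ea(Z)=1$, $\operatorname{Var}(a)\le12/K$ and $\mathbb Eb(Z,Z')=\sum_{i\in I}\gamma_iq_i^2\le\frac12$.

Select each $\Lambda_i$, $i\in I$, independently with probability $1-e^{-\gamma_i}$, and let $H$ be the union of the selected sets. Then $p=1-e^{-a}$, which gives the first bound in (A.2) with $p_0=1-e^{-1}$. Moreover,

$$\mathbb P(z\in H,\ z'\notin H)=e^{-a(z')}\big(1-e^{-(a(z)-b(z,z'))}\big).$$

By Markov's inequality, $b(Z,Z')\le\frac34$ with probability at least $\frac13$. By Chebyshev's inequality and $K\ge K_0$, this event occurs together with $|a(Z)-1|\le\frac18$ and $|a(Z')-1|\le\frac18$ with probability at least $\frac14$. Hence

$$\mathbb E[Q(H)Q(H^c)]\ge\tfrac14e^{-9/8}(1-e^{-1/8})>\tfrac1{200}.$$

If $\sum_{i\in I}\alpha_i<\frac12$, apply the same construction to the lower sets $\Lambda_i^c$, $i\notin I$, and take the complement of the resulting union. This gives (A.2) with $p_0=e^{-1}$. ∎

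Fix $H$ as in Lemma 4. Set

$$\eta=\frac1{6400},\qquad w=\Big\lceil\frac{12\log K}{\eta}\Big\rceil,\qquad \operatorname{dist}(z,z')=\mathbb P\big(1_H(z)\ne1_H(z')\big).$$

Call a point $z$ *heavy* if $Q\{z':\operatorname{dist}(z,z')\le\eta\}>K^{-3}$. The next lemma takes the place of independence of the coordinates.

**Lemma 5.** *The heavy points have $Q$-measure at most $Cw^2/K$.*

*Proof.* Let $H_1,\dots,H_w$ be independent copies of $H$, and put $X(z)=(1_{H_1}(z),\dots,1_{H_w}(z))$. Given these sets, let $\nu$ be the law of $X(Z)$ and $\nu_0$ the product of its margins.

*Step 1: $\nu$ is close to $\nu_0$.* We use Newman's covariance argument [19]. For any $u:\{0,1\}^{j-1}\to[-1,1]$, both functions $2\sum_{i<j}x_i\pm u(x)$ are increasing. Association gives

$$|\operatorname{Cov}(u(X_1,\dots,X_{j-1}),X_j)|\le2\sum_{i<j}\operatorname{Cov}(X_i,X_j).$$

For $f:\{0,1\}^j\to[0,1]$, replacing $X_j$ by an independent copy changes the mean of $f$ by such a covariance, with $u=f(\cdot,1)-f(\cdot,0)$. Replacing $X_w,\dots,X_2$ in turn shows that

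$$\operatorname{TV}(\nu,\nu_0)\le2\sum_{1\le i<j\le w}\operatorname{Cov}(1_{H_i},1_{H_j}).$$

Each covariance has expectation $\operatorname{Var}(p)$. Therefore $\mathbb E\operatorname{TV}(\nu,\nu_0)\le12w^2/K$.

*Step 2: small balls have small $\nu_0$-measure.* Under $\nu_0$, coordinate $j$ differs from any prescribed value with probability at least $Q(H_j)Q(H_j^c)$. By the exponential Markov inequality and $1-e^{-1}\ge\frac12$, every Hamming ball of radius $8\eta w$ has $\nu_0$-measure at most

$$M:=e^{8\eta w}\prod_{j=1}^w\Big(1-\tfrac12Q(H_j)Q(H_j^c)\Big).$$

Since $1/200=32\eta$, (A.2) gives $\mathbb EM\le e^{-8\eta w}\le K^{-4}$.

*Step 3: covering.* Let $\mathcal X$ be the set of $x\in\{0,1\}^w$ whose ball of radius $4\eta w$ has $\nu$-measure at least $K^{-3}/2$. Take a maximal subset of $\mathcal X$ with pairwise distances greater than $8\eta w$. Its balls of radius $4\eta w$ are disjoint, so it has at most $2K^3$ elements. Its balls of radius $8\eta w$ cover $\mathcal X$. Hence

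$$\mathbb E\nu(\mathcal X)\le2K^3\,\mathbb EM+\mathbb E\operatorname{TV}(\nu,\nu_0)\le14w^2/K.$$

*Step 4: heavy points fall into $\mathcal X$.* Fix a heavy $z$, and draw $z'$ from $Q$ conditioned on $\operatorname{dist}(z,z')\le\eta$, independently of the sets. The Hamming distance between $X(z)$ and $X(z')$ has mean at most $\eta w$. It thus exceeds $4\eta w$ with probability at most $\frac14$. With probability at least $\frac12$ over $H_1,\dots,H_w$, the conditional probability of this event is at most $\frac12$, and then $X(z)\in\mathcal X$. Integrating over $z$ gives $Q(\text{heavy})\le2\,\mathbb E\nu(\mathcal X)$. ∎

**Lemma 6.** *If $K_0\le K<\kappa$, the hypothesis of Lemma 3 can be satisfied with $t=cK/\log^2K$.*

*Proof.* Let $G$ be the set of points that are not heavy and satisfy $|p(z)-p_0|\le1/(30w)$. By (A.2) and Lemma 5,

$$Q(G^c)\le Cw^2/K. \tag{A.3}$$

Put $N=\lceil p_0^{-w}\rceil$ and $\psi(x)=1-(1-x^w)^N$. If $|x-p_0|\le1/(30w)$, then $|x/p_0-1|\le1/(10w)$, and so

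$$0.9\le Nx^w\le1.2,\qquad0.59\le\psi(x)\le0.71,\qquad0\le\psi'(x)\le4w. \tag{A.4}$$

*Step 1: intersections are small.* Let $J$ be the intersection of $w$ independent copies of $H$. If $z,z'\in G$ and $\operatorname{dist}(z,z')>\eta$, then

$$\mathbb P(z\in H,\ z'\notin H)=\tfrac12\big(\operatorname{dist}(z,z')+p(z)-p(z')\big)\ge\eta/4.$$

It follows that $\mathbb P(z,z'\in J)\le p(z)^w(1-\eta/4)^w\le p(z)^wK^{-3}$. For fixed $z\in G$, the points $z'$ with $\operatorname{dist}(z,z')\le\eta$ have measure at most $K^{-3}$, and for them $\mathbb P(z,z'\in J)\le p(z)^w$. Integrating over $G\times G$ and using (A.4), we obtain

$$N\,\mathbb E[Q(J\cap G)^2]\le3K^{-3}. \tag{A.5}$$

*Step 2: the random set and its mean.* Take $N$ independent copies of $J$, and replace each copy with $Q(J\cap G)>1/K$ by the empty set. Call the results $J_1,\dots,J_N$. Set

$$F=\bigcup_{l=1}^NJ_l,\qquad \bar F(z)=\mathbb P(z\in F).$$

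By (A.5) and Markov's inequality, the probability of any replacement is at most $3/K$. Hence $|\bar F-\psi(p)|\le3/K$ everywhere. On $G$, (A.4) now gives $|\bar F-\psi(p_0)|\le4w|p-p_0|+3/K$. With (A.2) and (A.3), this yields

$$\operatorname{Var}(\bar F)\le Cw^2/K. \tag{A.6}$$

*Step 3: concentration.* Fix a function $u$ with $|u|\le1$, and let $\Xi=\int_Gu\,1_F\,dQ$. Deleting $J_l$ from the union changes $\Xi$ by at most $\tau_l:=Q(J_l\cap G)\le1/K$, and the result does not depend on $J_l$. The $l$-th Doob martingale difference of $\Xi$ is therefore bounded by $2/K$ and has conditional variance at most $\mathbb E\tau_l^2$.

Using (A.5) and $e^x\le1+x+x^2$ for $|x|\le1$, we get, for $0\le t\le K/2$,

$$\mathbb E(\Xi-\mathbb E\Xi)^2\le3K^{-3},\qquad\mathbb Ee^{t(\Xi-\mathbb E\Xi)}\le e^{3t^2/K^3}\le e^{1/K}. \tag{A.7}$$

For $f$ with values in $[0,1]$, take $u=f-\int f\,dQ$. Then $\operatorname{Cov}(1_F-\bar F,f)\le\Xi-\mathbb E\Xi+Q(G^c)$, so

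$$\mathbb E\exp\big(t\operatorname{Cov}(1_F,f)\big)\le\exp\big(1/K+tQ(G^c)+t\operatorname{Cov}(\bar F,f)\big).$$

Apply this first to $F$ with $f=1_{F'}$, and then to $F'$ with $f=\bar F$. This gives

$$\mathbb E\exp\big(t\operatorname{Cov}(1_F,1_{F'})\big)\le\exp\big(2/K+2tQ(G^c)+t\operatorname{Var}(\bar F)\big).$$

By (A.3) and (A.6), the right side is at most $2$ for $t=cK/\log^2K$ with $c$ small enough.

*Step 4: the size of $F$.* On $G$, the function $\bar F$ lies within $3/K$ of $[0.59,0.71]$. By (A.3), (A.7) with $u=1$, and Chebyshev's inequality, the event $Q(F)\in[\frac12,\frac34]$ has probability at least $\frac34$ for $K\ge K_0$. Conditioning both $F$ and $F'$ on this event raises the bound $2$ to at most $2\cdot\frac{16}9<4$. ∎

We can now finish the proof of Theorem 1. If $2K_0\le\kappa<\infty$, apply Lemmas 3 and 6 with $K=\kappa/2$. If $\kappa=\infty$, let $K\to\infty$. If $\kappa<2K_0$, apply Lemma 3 with the fixed set $F=\{z_1>\frac12\}$ and $t=4$. ∎

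### A.3. Proof of Theorem 2

*Part 1.* Let $W$ be uniform on $(0,1)^k$. For a set $\Lambda$, let $p_j$ be the conditional probability of $W\in\Lambda$ given all coordinates except $W_j$. The entropy influence of coordinate $j$ is

$$I_j(\Lambda)=\mathbb E[-p_j\log p_j-(1-p_j)\log(1-p_j)].$$

Keller [14, Proposition 4 of the arXiv version] proved the following form of the Kahn–Kalai–Linial theorem. If $\Lambda$ has measure $q$ and $\max_jI_j(\Lambda)\le\delta\le\frac12$, then

$$\sum_jI_j(\Lambda)\ge c\,q(1-q)\log(1/\delta). \tag{A.8}$$

Let $\ell(x)=\log(x/(1-x))$. Since $\int_{1-p}^1\ell(x)\,dx=-p\log p-(1-p)\log(1-p)$, every upper set satisfies $I_j(\Lambda)=\mathbb E[1_\Lambda(W)\ell(W_j)]$.

**Lemma 7.** *Let $f$ be bounded and increasing, and put $\beta_j=\mathbb E[f(W)\ell(W_j)]$. For $0<\delta\le\frac12$,*

$$\mathbb E|f(W)-f(W')|\le C\delta^{-3}\max_j\beta_j+\frac{C}{\log(1/\delta)}\sum_j\beta_j .$$

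*Proof.* Let $q_t$ and $I_j(t)$ be the measure and the influences of $\{f>t\}$. Then $I_j(t)\ge0$ and $\beta_j=\int I_j(t)\,dt$. The sets are nested and $\mathbb E\ell(W_j)^2=\pi^2/3<4$, so

$$|I_j(t)-I_j(t')|\le2|q_t-q_{t'}|^{1/2}.$$

Divide $[0,1]$ into $\lceil16/\delta^2\rceil$ intervals of equal length. Suppose one of them contains $q_t$ for some $t$ with $I_j(t)>\delta$. Then $I_j(t')\ge\delta/2$ whenever $q_{t'}$ lies in that interval, so these $t'$ have Lebesgue measure at most $2\beta_j/\delta$.

Consequently, the levels $t$ with $\max_jI_j(t)>\delta$ have total measure at most $C\delta^{-3}\max_j\beta_j$. Apply (A.8) at all other levels and integrate, using (2.1). ∎

For $k<2^{12}$, part 1 follows from Theorem 1 and $\kappa\le k$. Otherwise, let $W$ and $\Psi$ be as in the proof of Proposition 1(2). Apply Lemma 7 to $f=r\circ\Psi$ with $\delta=k^{-1/12}$. Under any law in $\mathcal A(Q,\varepsilon)$,

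$$\sum_j\beta_j\ge c\,\varepsilon\log k\qquad\text{or}\qquad\max_j\beta_j\ge c\,\varepsilon k^{-1/4}. \tag{A.9}$$

Use the scores $h_j=\ell(W_j)$ and $h_0=\sum_{j\ge1}h_j$, and reject if

$$\xi_n(h_0)\ge7\qquad\text{or}\qquad\max_{j\ge1}\xi_n(h_j)\ge C_1k^{1/6}.$$

Under $H_0$, the summands of $\xi_n(h_j)$, $j\geq 1$, are independent and centered with bounded sixth moments, so $\mathbb E\xi_n(h_j)^6\le C$. The level is thus at most $1/49+C/C_1^6$, which is below $0.05$ for a suitable $C_1$.

Now let $n\ge Lk/(\varepsilon^2\log^2k)$. By (A.9), either $\mathbb E\xi_n(h_0)\ge c\sqrt L$, or some $j\ge1$ has $\mathbb E\xi_n(h_j)\ge c\sqrt L\,k^{1/4}/\log k$. All variances are at most one, and $k^{1/4}/\log k\ge ck^{1/6}$. Chebyshev's inequality gives power $0.95$ for a large universal $L$. For the product copula, the matching lower bound follows from Theorem 1 and $\kappa=k$.

*Part 2.* Here $v(\Sigma)=\rho+(1-\rho)/k\in[\rho,2\rho]$, so $\kappa$ is of order $1/\rho$ by Proposition 1(3). Let $F=\{z_j>\frac12\}$ with $j$ drawn uniformly from $\{1,\dots,k\}$. Two such sets with different indices have covariance $\arcsin(\rho)/(2\pi)\le\rho/4$. For $t=1/\rho$,

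$$\mathbb E\exp\big(t\operatorname{Cov}(1_F,1_{F'})\big)\le e^{1/4}+e^{1/(4\rho)}/k\le4.$$

Lemma 3 gives $n^*>1/(8\rho\varepsilon^2)$, and Theorem 1 gives the matching upper bound. ∎

### A.4. Proof of Proposition 2

Keep the notation from the proof of Proposition 1(3). Put $S=\omega^TX/\sqrt v$ and $b=\Sigma\omega/\sqrt v$. Then $S$ is standard normal and independent of $X-bS$, whose coordinates have variance at most one. By (A.1), $b_j\ge\sqrt v$ for all $j$. Lemma 1, applied to $X-bS$, shows that every upper set satisfies the hypothesis of Lemma 2 with $\lambda=\lambda_0\sqrt v$.

We have $\mathbb Ee^{-\lambda_0|S|}\le2\varphi(0)/\lambda_0=\frac12$. Since $v\le1$, concavity gives

$$\mathbb E\big[1-e^{-\lambda_0\sqrt v(S_+-S_-)}\big]\ge\sqrt v\;\mathbb E\big[1-e^{-\lambda_0(S_+-S_-)}\big]\ge\tfrac34\sqrt v.$$

Because $A$ and $B$ are uniform given $Z$, we have $r_l=\mathbb E[r(Z)\mid Z\in\Lambda_l]$. Applying Lemma 2 to the sets $\{r>t\}$ and integrating over $t$ yields $r_1-r_2\ge\frac38\sqrt v\,\Delta(r)$. The second inequality follows from $\kappa\ge1/v$.

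Both sets have probability $\frac12$, and $A,B$ are uniform on each. Hence, uniformly over all laws considered, the sample correlations satisfy $\hat r_l=r_l+O_P(n^{-1/2})$ and their estimated asymptotic variances are $O_P(1)$. So $T_n(\Gamma_\omega)\to\infty$ in probability if $n\varepsilon^2/\kappa\to\infty$. ∎

### A.5. Proof of Proposition 3

*Step 1: the density of $\bar Z$ is at most $6$.* Put $s=k-m\ge2$. Write the last $s$ variables as $\Phi((G_0+G_j)/\sqrt2)$ with independent standard normal $G_0,\dots,G_s$. The derivative of their mean with respect to $G_0$ is at least

$$\frac{\varphi(G_0)}{\sqrt2\,s}\sum_{j=1}^se^{-G_j^2/2}\ \ge\ \frac{\varphi(G_0)}{\sqrt2}\exp\Big(-\frac1{2s}\sum_{j=1}^sG_j^2\Big).$$

Conditioning on $G_1,\dots,G_s$ and then averaging shows that this mean has density at most $\sqrt2(1-1/s)^{-s/2}\le2\sqrt2$. The first $m$ variables are independent of it, and $s\ge k/2$. The claim follows.

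*Step 2: the available sets carry little signal.* Since $Q(F)=\frac12$, every set $\Lambda$ satisfies

$$\int_\Lambda r\,dQ=\varepsilon\big(Q(\Lambda)-Q(\Lambda\mid F^c)\big).$$

Multiplying the first $m$ coordinates of $Z$ by $2^{-1/m}$ produces a vector with law $Q(\cdot\mid F^c)$. This moves each coordinate by at most $1/m$ and the mean by at most $1/k$.

Let $\mathcal C$ be the class of intersections of two sets, each defined by a threshold on one coordinate or on $\bar z$. By Step 1,

$$\sup_{\Lambda\in\mathcal C}\Big|\int_\Lambda r\,dQ\Big|\le\frac{C\varepsilon}m,\qquad\sup_x\Big|\int_{\{\bar z\le x\}}r\,dQ\Big|\le\frac{6\varepsilon}k. \tag{A.10}$$

*Step 3: the tree does not overcome the penalty.* On $n$ points, $\mathcal C$ picks out at most $(2(k+1)(n+1))^2$ subsets. By symmetrization and Hoeffding's inequality, the empirical means of $A^iB^j1_\Lambda(Z)$ with $i+j\le4$ are within $O_P(\sqrt{\log(kn)/n})$ of their expectations, uniformly over $\Lambda\in\mathcal C$.

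Every leaf of the tree belongs to $\mathcal C$ and, for large $n$, contains at least $n/17$ observations. The FGM density is affine in its parameter. By (A.10), the empirical moments of $(A,B)$ up to order four in every leaf therefore differ from those of the product copula by

$$O_P\Big(\varepsilon/m+\sqrt{\log(kn)/n}\Big)=o_P\big(\sqrt{\lambda_n}\big).$$

In particular, the leaf correlations satisfy $\hat r_l=o_P(\sqrt{\lambda_n})$.

The variance estimate $\hat\sigma_l^2$ of [15] is a function of these moments divided by the fraction of observations in the leaf. At the moments of the product copula, this function is continuous and equals one. Thus $\hat\sigma_l^2\ge\frac12$ with probability tending to one, and

$$T_n(\Gamma_{\max})\le n\sum_l\hat r_l^2/\hat\sigma_l^2=o_P(n\lambda_n).$$

Hence $\Theta_n=T_n(\Gamma_0)$ with probability tending to one.

*Step 4: the base partition.* Condition on the $\lceil n/2\rceil$-th order statistic of $\bar Z$. With probability tending to one, it lies between the population quartiles. The observations below and above it form two independent i.i.d. samples, and the one remaining observation is asymptotically negligible.

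By (A.10) and $\int r\,dQ=0$, the pairs $(A,B)$ in each sample follow an FGM copula with parameter $O(\varepsilon/k)=o(n^{-1/2})$. Their joint law is therefore within total variation $o(1)$ of two samples from the product copula. For such samples, the Wald statistic converges in distribution to $\chi^2(1)$. ∎
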